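# Newton's method with feasible inexact projections for tame constrained generalized equations: fast convergence without a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of finding a solution of a generalized equation in a closed convex set. Under metric regularity, Newton's method with feasible inexact projections is known to admit a quadratically convergent sequence, but that sequence is selected with knowledge of the solution. We give computable local methods that need no error bound and no transversality between the equation and the constraint. We assume that the derivative is Lipschitz continuous and that the data are definable in an o-minimal structure. The methods use nearest-point solutions of the linearized inclusion and feasible inexact projections with decreasing tolerances. The plain method converges. For every $p$, an extrapolated version, with a generic anchor point and a sufficiently small initial parameter, has residual $O(k^{-p})$, and its number of subproblems per iteration depends only on the dimension. For subanalytic data and suitable parameters, a second version converges R-quadratically with a bounded, problem-dependent number of subproblems per iteration. A slack variable removes the assumption of metric regularity as well. Without definability, no deterministic method in $\mathbb R^n$, $n\ge2$, attains residual $O(k^{-\beta})$ on all problems if $\beta>2/(n-1)$. The rates are asymptotic, and we do not estimate the thresholds on the parameters.

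**Keywords** Constrained generalized equations · Newton's method · Feasible inexact projection · Metric regularity · O-minimal structure · Nonisolated solutions · Quadratic convergence

**Mathematics Subject Classification** 65K15 · 49M15 · 90C30 · 03C64

## 1 Introduction

Robinson's generalized equations give a common form to systems of equations and inequalities, complementarity problems and variational inequalities; see [9,25]. We consider them together with a constraint. The problem is to find $x\in\mathbb R^n$ such that

$$x\in C,\qquad f(x)+F(x)\ni0,\tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is open, $f:\Omega\to\mathbb R^m$ is differentiable, $F:\Omega\rightrightarrows\mathbb R^m$ has closed graph, and $C\subset\Omega$ is closed and convex. Constrained and split variational inequalities [5] are of this type.

At a point $x_k$, Josephy's form of Newton's method [16] solves

$$f(x_k)+f'(x_k)(y-x_k)+F(y)\ni0.\tag{2}$$

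De Oliveira, Ferreira and Silva [8] follow this step with a feasible inexact projection onto $C$, and call the result the Newton-InexP method. They assume metric regularity of the equation at a solution $x_*$ and impose no condition linking the equation with $C$. They prove that from every nearby feasible point *some* sequence of the method converges to $x_*$, quadratically if the projections are exact. Their proof chooses the solution of (2) in a small ball centered at $x_*$, so an algorithm cannot make this choice. Under strong metric regularity no choice is needed near $x_*$, but then the equation alone determines $x_*$ locally.

This leaves the case in which the constraint matters. The equation has many solutions, $C$ selects among them, and $C$ may touch the solution set to arbitrarily high order. Can Newton steps and inexact projections still find a solution quickly?

The fast methods known to us restrict the degeneracy. Constrained Levenberg–Marquardt methods converge quadratically under an error bound [17], and their projected versions converge linearly under a pair of error bounds [3]. Newton steps alternated with projections converge linearly under transversality [13]. The superlinear methods of [6,23,27] assume sharpness, regularity of the intersection, or intrinsic transversality. Hölder error bounds with restricted exponents are treated in [18], 2-regular solutions in [14], and quartic growth in [7]. Deflation [19] treats isolated roots of polynomial systems and uses higher derivatives. For alternating projections without such assumptions, the Kurdyka–Łojasiewicz inequality gives convergence at a rate that is in general sublinear and depends on the problem [2,22].

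In this paper, we answer the question for tame data, that is, data definable in an o-minimal structure. We keep the hypotheses of [8] and add no constraint qualification. All results are local.

- With nearest-point solutions of (2), as in [24], and tolerances bounded by the squared step length, the Newton-InexP method converges (Theorem 1).
- For every $p$, an extrapolated method has residual $O(k^{-p})$, however degenerate the solution is. It needs a generic anchor point and a sufficiently small initial parameter (Theorem 2(i)).
- For subanalytic data and suitable parameters, the extrapolated method converges R-quadratically with a bounded number of subproblems per iteration (Theorem 2(ii)). Thus quadratic convergence can be obtained without knowing $x_*$, although the limit may be another solution.
- Under the hypotheses of [8] alone, no deterministic method can do this (Theorem 3).

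After a slack variable is added, the positive results need no regularity assumption at all (Theorem 4).

The extrapolated method follows a path of stationary points of a regularized problem. Several ingredients are borrowed. Predictor–corrector continuation is classical [1]. Extrapolation in a Puiseux parameter is the power series endgame of [20], and a related device appears in interior point methods [26]. Critical points of the distance to a generic point are used to compute real solutions in [15], and the regularizing effect of generic perturbations is studied in [12]. Theorem 1 uses the descent argument of [2], and Theorem 3 uses a resisting oracle [21].

The main new point is a uniform estimate. For a generic anchor, the path consists of regular zeros of a map that can be evaluated by Newton steps and projections. At parameter $\lambda$, a finite-difference corrector converges from distance $\lambda^5$, with the same exponent for every tame problem (Lemmas 5–7).

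Section 2 collects notation and auxiliary facts. Section 3 contains the methods, their analysis and the lower bound. Section 4 removes metric regularity and gives examples, and Sect. 5 has final remarks.

## 2 Notation and auxiliary results

We write $B_r(x)$ and $B_r[x]$ for open and closed Euclidean balls, $d(x,A)$ for the distance to a set $A$, and $P_A(x)$ for the set of nearest points. Put

$$\ell_x(y):=f(x)+f'(x)(y-x),\qquad L_{f+F}(x,y):=\ell_x(y)+F(y),$$

$$S:=\{y:0\in f(y)+F(y)\},\qquad S_x:=\{y:0\in L_{f+F}(x,y)\}.$$

A *Newton step* is the computation of a point $\mathcal N(x,z)\in P_{S_x}(z)$. Any nearest point may be returned. We measure the residual by the length of the shortest step,

$$\rho(x):=d(x,S_x).$$

**Definition 1** ([8]) For $x\in C$ and $\theta\ge0$, the set of *feasible inexact projections* of $y$ is

$$P_C(y,x,\theta):=\{w\in C:\langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \text{ for all }z\in C\}.$$

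**Lemma 1** *If $w\in P_C(y,x,\theta)$ and $p=P_C(y)$, then*

$$\|w-p\|^2\le\theta\|y-x\|^2,\qquad\|y-w\|^2\le\|y-p\|^2+2\theta\|y-x\|^2.$$

*Proof* We have $\langle y-w,p-w\rangle\le\theta\|y-x\|^2$. Adding $\langle y-p,w-p\rangle\le0$ gives the first inequality. Expanding $\|(y-w)-(p-w)\|^2$ gives the second. □

A mapping $G$ with locally closed graph is *metrically regular* at $\bar x$ for $0$ if $0\in G(\bar x)$ and, for some $\kappa$, we have $d(x,G^{-1}(u))\le\kappa\,d(u,G(x))$ for all $(x,u)$ near $(\bar x,0)$.

We fix an o-minimal structure on the real field and call its sets and maps *definable*; see [10]. Semialgebraic sets and globally subanalytic sets are examples, and a larger structure also contains the exponential function. We use cell decomposition and dimension theory from [10], and the following facts.

**(O1)** Let $g$ be a bounded definable function of one variable, and let $s\to0^+$ or $s\to+\infty$. Then $g(s)$ converges, and for every $j\ge1$ the function $g$ is eventually $C^j$ with $s^jg^{(j)}(s)\to0$. Indeed, by the monotonicity theorem $sg'(s)$ has a limit in the extended reals. The limit is zero because $g$ is bounded. The same argument then applies to $sg'(s)$, and so on.

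**(O2)** If $g:(0,\varepsilon)\to\mathbb R$ is bounded and globally subanalytic, then for some integer $N\geq1$ the function $t\mapsto g(t^N)$ extends analytically to $t=0$ [10].

**(O3)** Let $E$ be lower semicontinuous and definable, with $E(\bar z)=0$, and let $|\nabla E|(z):=\limsup_{z'\to z}(E(z)-E(z'))^+/\|z-z'\|$. There are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(E(z))\,|\nabla E|(z)\ge1\qquad\text{for }z\text{ near }\bar z\text{ with }0<E(z)<\eta.$$

This is the Kurdyka–Łojasiewicz inequality [2,4]. It is stated there for the least norm of a subgradient, which is at most the slope [11].

Our assumptions are as follows. The first two are those of [8].

**(A1)** The derivative $f'$ is $L$-Lipschitz continuous, $F$ has closed graph, $C$ is closed and convex, and $x_*$ solves (1).

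**(A2)** The mapping $L_{f+F}(x_*,\cdot)$ is metrically regular at $x_*$ for $0$.

**(A3)** The restriction of $f$ to some closed ball centered at $x_*$ is definable. So are the intersections of $C$ and $\operatorname{gph}F$ with some closed balls centered at $x_*$ and $(x_*,-f(x_*))$.

We call the data *subanalytic* if (A3) holds for the structure of globally subanalytic sets.

**Lemma 2** *Under (A1) and (A2), there are $r\in(0,1/2]$ and $M\ge1$, with $Mr\le1$ and $B_r[x_*]\subset\Omega$, such that for all $x,x',y\in B_r[x_*]$:*

*(a) if $y\in S_x$, then $d(y,S_{x'})\le M\|x-x'\|\,(\|x-x'\|+\|y-x\|)$;*

*(b) if $y\in S$, then $d(y,S_x)\le M\|y-x\|^2$;*

*(c) if $y\in S_x$, then $\max\{d(y,S),\rho(y)\}\le M\|y-x\|^2$.*

*Proof* Let $G=L_{f+F}(x_*,\cdot)$. The uniform Lyusternik–Graves theorem [9, Theorem 5G.3] gives $\mu,\kappa'>0$ and, for every small $\alpha>0$, a number $\beta>0$ with the following property. If $g$ is $\mu$-Lipschitz on $B_{2\alpha}[x_*]$ and $\|g(x_*)\|\le\beta$, then

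$$d\big(y,(g+G)^{-1}(0)\big)\le\kappa'\|u\|\quad\text{whenever } y\in B_\alpha[x_*],\ u\in g(y)+G(y),\ \|u\|\le\beta.$$

For small $\alpha$ and $r$, this applies to $g=f-\ell_{x_*}$ and to $g=\ell_x-\ell_{x_*}$ for all $x\in B_r[x_*]$. For (a), take $u=\ell_{x'}(y)-\ell_x(y)$, whose norm is at most $\frac L2\|x-x'\|^2+L\|x-x'\|\|y-x\|$. For (b) and (c), take $u=\pm(\ell_x(y)-f(y))$, whose norm is at most $\frac L2\|y-x\|^2$. Finally, decrease $r$. □

Under (A3), we also take $r$ so small that $C\cap B_r[x_*]$, $S\cap B_r[x_*]$ and $\{(x,y)\in B_r[x_*]^2:y\in S_x\}$ are definable. These sets are compact. By Lemma 2, for $x\in B_{r/4}[x_*]$ the step $\mathcal N(x,x)$ exists and

$$\tfrac12\,d(x,S)\le\rho(x)\le2\,d(x,S)\le2\|x-x_*\|.\tag{3}$$

Nearest points in nonconvex sets can be unstable. The next lemma shows that stability is recovered halfway along a normal segment.

**Lemma 3** *Let $x,p,p'\in B_r[x_*]$, and let $(A,A')$ be either $(S,S_x)$ or $(S_x,S)$. Suppose that*

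$$p\in P_A(p+2\nu),\qquad p'\in P_{A'}(p+\nu),\qquad\max\{\|\nu\|,\|p-x\|\}\le t\le\frac1{16M}.$$

*Then $\|p'-p\|\le5\sqrt{Mt}\,\|p-x\|$.*

*Proof* Put $d=p'-p$, $e=\|p-x\|$, $\alpha=d(p,A')$ and $\beta=d(p',A)$. Lemma 2 gives $\alpha\le Me^2$ and $\beta\le2M(\|d\|^2+e^2)$. The nearest-point properties give $\|d-\nu\|\le\|\nu\|+\alpha$ and $\|d-2\nu\|\ge2\|\nu\|-\beta$. Hence

$$\|d\|^2-2\langle d,\nu\rangle\le2\|\nu\|\alpha+\alpha^2,\qquad\|d\|^2-4\langle d,\nu\rangle\ge-4\|\nu\|\beta.$$

The second inequality is trivial when $\beta>2\|\nu\|$. Subtracting it from twice the first, we obtain

$$\|d\|^2\le4t(\alpha+\beta)+2\alpha^2\le8Mt\|d\|^2+12Mte^2+2M^2t^2e^2.$$

Since $8Mt\le1/2$, it follows that $\|d\|^2\le25Mte^2$. □

## 3 Proposed method and its local convergence analysis

We begin with the method of [8], with the step and the tolerance specified.

---

**Nearest-point Newton-InexP method**

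**Step 0.** Take $x_0\in C$ and set $k=0$.

**Step 1.** Compute $y_k=\mathcal N(x_k,x_k)$. If $y_k=x_k$, **stop**.

**Step 2.** If $y_k\in C$, set $x_{k+1}=y_k$. Otherwise take $x_{k+1}\in P_C(y_k,x_k,\theta_k)$ with $0\le\theta_k\le\|y_k-x_k\|^2$.

**Step 3.** Increase $k$ by one and return to Step 1.

---

**Theorem 1** *Assume (A1)–(A3). For every $\varepsilon>0$ there is $\delta>0$ such that, for $x_0\in C\cap B_\delta(x_*)$, the method is well defined and all its iterates lie in $B_\varepsilon(x_*)$. Either it stops at a solution of (1), or $\{x_k\}$ has finite length, converges to a solution of (1), and satisfies $\rho(x_k)=o(k^{-1/2})$.*

**Remark 1** The exponent $1/2$ cannot be improved. Let $f(x)=x_2+x_1^{2j}$ near the origin of $\mathbb R^2$, $F\equiv\{0\}$ and $C=\mathbb R\times\{0\}$. With exact projections, the iterates $(t_k,0)$ satisfy

$$t_{k+1}=t_k-\frac{2jt_k^{4j-1}}{1+4j^2t_k^{4j-2}}.$$

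For small $t_0>0$, the error is therefore of order $k^{-1/(4j-2)}$ and the residual is of order $k^{-j/(2j-1)}$.

To accelerate the method, we fix an *anchor* $a\in\mathbb R^n$ and follow, as $\lambda\to0^+$, a stationary point on $S$ of

$$h_\lambda(y):=\tfrac12d(y,C)^2+\tfrac\lambda2\|y-a\|^2,\qquad\nabla h_\lambda(y)=y-P_C(y)+\lambda(y-a).$$

Let $\Pi_\lambda(y)$ denote any point of $P_C(y,x_0,\lambda^{24})$. By Lemma 1,

$$\|\Pi_\lambda(y)-P_C(y)\|\le\lambda^{12}\qquad\text{if }x_0,y\in B_r[x_*].\tag{4}$$

We use three procedures. Their numerical constants have not been optimized.

*Evaluation.* Given $w$ and $\lambda$, set $y_0=w$ and $y_{j+1}=\mathcal N(y_j,w)$ for $j=0,\dots,45$. With $y=y_{46}$, return

$$\widetilde\Psi_\lambda(w):=y+\lambda^{-1}\big[y-\Pi_\lambda(y)+16(w-y)\big].$$

*Corrector.* Given $w$ and $\lambda$, perform the following update twice and call the result $\mathcal C_\lambda(w)$. Form the matrix $A$ with columns $\lambda^{-7}[\widetilde\Psi_\lambda(w+\lambda^7e_i)-\widetilde\Psi_\lambda(w)]$, $i=1,\dots,n$, and replace $w$ by $w-A^{-1}(\widetilde\Psi_\lambda(w)-a)$.

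*Start-up.* Given a finite list of positive parameters, let $\lambda$ be the largest.

- **(S1)** Run the nearest-point Newton-InexP method from $x_0$ until $\rho(x_k)\le\lambda^2$. Set $v_0=x_k$.
- **(S2)** For $j=0,1,\dots$, compute
$$G_j=v_j-\Pi_\lambda(v_j)+\lambda(v_j-a),\qquad v_{j+1}=\mathcal N(v_j,v_j-G_j/4),$$
until $\|v_{j+1}-v_j\|\le\lambda^7$. Then set $w=\mathcal C_\lambda(v_j-G_j/16)$.
- **(S3)** Repeatedly replace $\lambda$ by the larger of $\lambda-\lambda^7$ and the next listed value, and then replace $w$ by $\mathcal C_\lambda(w)$. Stop at the smallest listed value. Return the points obtained at all the listed values.

A *schedule* consists of a function $\Lambda$ and sets $T_0,T_1,\dots$ of $q$ nodes each. We use two schedules.

- **(P)** For integers $p,k_0\ge1$: $\Lambda(t)=t^{-2p}$, $q=10p$, and $T_k=\{k_0+k+j:1\le j\le q\}$.
- **(Q)** For an integer $N\ge1$ and a small $\tau>0$: $\Lambda(t)=t^N$, $q=11N$, and $T_k=\{j\tau^{2^k}:1\le j\le q\}$.

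---

**Extrapolated Newton-InexP method**

**Step 0.** Take $x_0\in C$, an anchor $a$ and a schedule. Apply the start-up to the list $\Lambda(T_0)$ to obtain points $w(t)$, $t\in T_0$. Set $k=0$.

**Step 1.** At the node $t\in T_k$ with the smallest $\Lambda(t)$, output $z_k=\Pi_{\Lambda(t)}(w(t))$.

**Step 2.** Let $R_k$ be the vector polynomial of degree less than $q$ with $R_k(t)=w(t)$ for $t\in T_k$. For $t\in T_{k+1}\setminus T_k$, set $w(t)=\mathcal C_{\Lambda(t)}(R_k(t))$.

**Step 3.** Increase $k$ by one and return to Step 1.

---

**Remark 2** The outputs $z_k$ belong to $C$, but the auxiliary points need not. Each corrector uses $92(n+1)$ Newton steps, $2(n+1)$ inexact projections and two linear systems of size $n$. No second derivatives are used.

The following is our main result.

**Theorem 2** *Assume (A1)–(A3). There are $\delta>0$ and an open set $\mathcal A\subset B_\delta(x_*)$ of full measure in that ball such that the following holds for all $x_0\in C\cap B_\delta(x_*)$ and $a\in\mathcal A$.*

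*(i) For every $p\ge1$ and every sufficiently large $k_0$, the extrapolated method with schedule (P) is well defined. The points $z_k\in C$ converge to a solution of (1), and*

$$\rho(z_k)=O(k^{-p}).$$

*Each iteration uses one corrector and one further inexact projection.*

*(ii) Suppose that the data are subanalytic. There is an integer $N_0$, depending on the problem and on $a$, such that for every positive multiple $N$ of $N_0$ and every sufficiently small $\tau$, the extrapolated method with schedule (Q) is well defined. The points $z_k\in C$ converge to a solution $\bar x$ of (1), and for some constant $K$,*

$$\|z_k-\bar x\|\le K\tau^{2^k},\qquad k=0,1,\dots$$

*Each iteration uses $11N$ correctors and one further inexact projection.*

*In both cases the start-up is finite.*

The parameters need not be known in advance. In the next statement, a *call* is a Newton step or an inexact projection, and a Newton step that has no solution reports failure.

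**Corollary 1** *There is one method, whose only input besides the problem is $x_0$, with the following property. Assume (A1)–(A3), and let $x_0\in C$ be close enough to $x_*$. Then the point $\hat z_T\in C$ reported after $T$ calls satisfies $\rho(\hat z_T)=O(T^{-p})$ for every $p$. If the data are subanalytic, then $\rho(\hat z_T)\le\exp(-e^{cT})$ for some $c>0$ and all large $T$.*

Until the end of Sect. 3.2 we assume (A1)–(A3). The letter $K$ denotes constants that may change from line to line but do not depend on $\lambda$ or on the iteration.

### 3.1 Proof of Theorem 1

**Lemma 4** *There is a continuous concave function $\psi$ on an interval $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\psi(0)=0$ and $\psi'>0$, that has the following property. Let $x\in C\setminus S$ be close enough to $x_*$, and put*

$$y=\mathcal N(x,x),\qquad p=P_C(y),\qquad\rho=\|y-x\|,\qquad\Delta=\|p-x\|.$$

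*Then*

$$\Delta\,\psi'(\rho^2)\ge\tfrac12,\qquad\rho^2\le2\psi(\rho^2)\,\Delta.\tag{5}$$

*Proof* Define $E(x',y',p')=\frac12\|p'-y'\|^2$ on the compact definable set

$$\{(x',y',p')\in B_r[x_*]^3:\ y'\in S_{x'},\ p'\in C\},$$

and let $E=+\infty$ elsewhere. Take a point of this set at distance $t$ from $(x,y,p)$. Lemma 2(a) gives $d(y',S_x)\le Mt(\rho+3t)$. Since $\rho\le\|x-y'\|+d(y',S_x)$, we have $\|x-y'\|^2\ge\rho^2-2\rho\,d(y',S_x)$. Expanding the square yields

$$\langle x-y,y'-y\rangle\le M\rho^2t+O(t^2).$$

Also $\langle p-y,p'-p\rangle\ge0$. By convexity of the squared norm,

$$E(x',y',p')-E(x,y,p)\ge-\langle p-y,y'-y\rangle\ge-(\Delta+M\rho^2)t-O(t^2).$$

Thus $|\nabla E|(x,y,p)\le\Delta+M\rho^2$.

Let $\varphi$ be given by (O3) at $(x_*,x_*,x_*)$, and set $\psi(s)=8M\varphi(s/8)+4\sqrt s$. We claim that

$$\psi'(\rho^2)(\Delta+\rho^2)\ge1.$$

If $\Delta>\rho/2$, this follows from $\psi'(\rho^2)\ge2/\rho$. Otherwise $E(x,y,p)\ge\rho^2/8$, and it follows from (O3) and the concavity of $\varphi$.

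Concavity also gives $\rho^2\psi'(\rho^2)\le\psi(\rho^2)$, which by (3) is at most $1/2$ when $x$ is close to $x_*$. This proves the first inequality in (5). Multiplying that inequality by $2\rho^2$ gives the second. □

*Proof of Theorem 1* Use the notation of Lemma 4 at $x=x_k$, and write $x^+=x_{k+1}$. The projection inequality gives $\|y-p\|^2\le\rho^2-\Delta^2$. By Lemma 1,

$$\|x^+-p\|\le\rho^2,\qquad\|y-x^+\|^2\le\rho^2-\Delta^2+2\rho^4.$$

By (5), $\rho^2/\Delta\to0$ as $x\to x_*$. In a small ball around $x_*$ we therefore have $\|x^+-x\|\le2\Delta$. Lemma 2(a) and $\Delta\le\rho$ then give $\rho(x^+)\le\|y-x^+\|+6M\Delta\rho$. In a possibly smaller ball, contained in $B_\varepsilon(x_*)$, it follows that

$$\rho(x^+)^2\le\rho^2-\Delta^2+K(\rho^4+\Delta\rho^2)\le\rho^2-\tfrac12\Delta^2.\tag{6}$$

Concavity and (5) now yield

$$\psi(\rho^2)-\psi(\rho(x^+)^2)\ge\tfrac12\psi'(\rho^2)\Delta^2\ge\tfrac14\Delta\ge\tfrac18\|x^+-x\|.$$

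Choose $\delta$ so that $\|x_0-x_*\|+8\psi(\rho(x_0)^2)$ is less than the radius of that ball. By induction, all iterates stay in the ball, and their total length is at most $8\psi(\rho(x_0)^2)$.

If the method stops, then $x_k\in S\cap C$. Otherwise $\Delta_k\to0$, so $\rho(x_k)\to0$ by (5), and the limit lies in $S\cap C$ by (3). Finally, (5) and (6) give

$$\rho(x_{k+1})^{-2}-\rho(x_k)^{-2}\ge\frac{\Delta_k^2}{2\rho(x_k)^4}\to+\infty.$$

Hence $\rho(x_k)=o(k^{-1/2})$. □

### 3.2 Proof of Theorem 2

For $0<\lambda<(r/8)^2$, let

$$W_\lambda:=\{y+\nu:\ y\in B_{r/2}(x_*),\ \|\nu\|<\sqrt\lambda,\ y\in P_S(y+2\nu)\}.$$

This family depends only on $S\cap B_r[x_*]$, so it is definable. The next lemma shows that $w=y+\nu\in W_\lambda$ determines $y$. We write $\pi(w)=y$ and define

$$\Psi_\lambda(w):=y+\lambda^{-1}\big[y-P_C(y)+16(w-y)\big].$$

This map does not depend on the anchor, and

$$\lambda(\Psi_\lambda(w)-a)=\nabla h_\lambda(y)+16(w-y).\tag{7}$$

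**Lemma 5** *The map $\pi$ is well defined and $2$-Lipschitz on $W_\lambda$, and $\Psi_\lambda$ is $(52/\lambda)$-Lipschitz there. For small $\lambda$ and $w\in W_\lambda$, the evaluation is well defined and*

$$\|\widetilde\Psi_\lambda(w)-\Psi_\lambda(w)\|\le K\lambda^{11}.$$

*Proof* Let $w=y+\nu$ and $w'=y'+\nu'$ be as in the definition of $W_\lambda$, and put $d=y'-y$. The nearest-point properties give $\|d\|^2\ge4\langle d,\nu\rangle$ and $\|d\|^2\ge-4\langle d,\nu'\rangle$. Add these and use $\nu-\nu'=w-w'+d$ to get

$$\|d\|^2\le2\langle d,w'-w\rangle.$$

This proves the claim for $\pi$. The claim for $\Psi_\lambda$ follows because $I-P_C$ is nonexpansive.

In the evaluation, $\|y_0-\pi(w)\|<\sqrt\lambda$. Suppose that $\|y_j-\pi(w)\|\le\sqrt\lambda$. Then $d(w,S_{y_j})\le2\sqrt\lambda$ by Lemma 2(b), so $y_{j+1}$ exists and lies in $B_r[x_*]$. Lemma 3, with $(A,A')=(S,S_{y_j})$, gives

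$$\|y_{j+1}-\pi(w)\|\le5\sqrt M\,\lambda^{1/4}\|y_j-\pi(w)\|.$$

For small $\lambda$ the induction continues, and $\|y_{46}-\pi(w)\|\le K\lambda^{1/2+46/4}=K\lambda^{12}$. Now apply (4). □

The next lemma is the central step. Its bounds stay uniform as $\lambda\to0^+$, although the limiting problem may be arbitrarily degenerate.

**Lemma 6** *There is an open set $\mathcal A_0\subset\mathbb R^n$, whose complement has measure zero, with the following property. For every $a\in\mathcal A_0$ there are a closed ball $U$ centered at $a$, constants $\bar\lambda,K>0$, and finitely many definable $C^2$ maps $\omega_i:(0,\bar\lambda)\times U\to\mathbb R^n$ such that, on this domain,*

$$\{w\in W_\lambda:\Psi_\lambda(w)=b\}=\{\omega_i(\lambda,b)\}_i,\qquad\|D_b\omega_i\|\le K,\qquad\|D_b^2\omega_i\|\le K.$$

*Proof* The definable set

$$Z=\{(b,\lambda,w):w\in W_\lambda,\ \Psi_\lambda(w)=b\}$$

is a graph over the variables $(\lambda,w)$, so its dimension is at most $n+1$. Its fibers over $(b,\lambda)$ are therefore finite outside a set of dimension at most $n$.

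Take a cell decomposition of the $(b,\lambda)$-space, with $\lambda$ as the last coordinate and compatible with $\{\lambda=0\}$. We may require that over each open cell, $Z$ is a finite, possibly empty, union of graphs of definable $C^3$ maps. Above each open cell $V$ of the $b$-space there is an open cell

$$\{(b,\lambda):b\in V,\ 0<\lambda<l(b)\},$$

where $l$ is continuous and positive. Let $\omega_i$ be the maps on this cell. They are bounded because the sets $W_\lambda$ are uniformly bounded.

Let $\chi$ range over the entries of $D_b\omega_i$ and $D_b^2\omega_i$. Refine the decomposition so that each $\chi$ and each $\partial_\lambda\chi$ has constant sign on these cells. Then $|\chi|$ is monotone in $\lambda$ and has a definable limit $\chi_0(b)\in[0,+\infty]$ as $\lambda\to0^+$. Refine once more so that on each open cell $V$, each $\chi_0$ is either finite and continuous or identically $+\infty$.

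We exclude the second case. Write $\chi=\partial\xi/\partial b_j$, where $\xi$ is an entry of $\omega_i$ or of $D_b\omega_i$. Take a compact segment $I\subset V$ parallel to $e_j$. Since $\chi$ has constant sign, the absolute increment of $\xi(\lambda,\cdot)$ along $I$ equals $\int_I|\chi|$. If $\chi_0\equiv+\infty$, this tends to $+\infty$ by Fatou's lemma. That is impossible when $\xi$ is an entry of the bounded map $\omega_i$. Hence the first derivatives have finite limits, and so it is also impossible when $\xi$ is an entry of $D_b\omega_i$.

Let $\mathcal A_0$ be the union of the open cells $V$. Given $a\in V$, choose a closed ball $U\subset V$ centered at $a$, and $0<\bar\lambda<\min_Ul$. By monotonicity,

$$|\chi(\lambda,b)|\le\max\{\chi_0(b),|\chi(\bar\lambda,b)|\}\qquad\text{on }(0,\bar\lambda)\times U,$$

and the right-hand side is bounded on $U$. □

Fix $a\in\mathcal A_0\cap B_{r/2}(x_*)$. We call each curve $\gamma(\lambda)=\omega_i(\lambda,a)$ a *branch*. There are finitely many branches, so all constants below can be taken common to them. By (7), the point $y=\pi(\gamma(\lambda))\in S$ satisfies

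$$\|\gamma(\lambda)-y\|\le\sqrt\lambda,\qquad d(y,C)\le16\sqrt\lambda+\lambda\|y-a\|\le17\sqrt\lambda.\tag{8}$$

By (O1), each branch has a limit as $\lambda\to0^+$. By (8), this limit solves (1).

**Lemma 7** *Let $\gamma$ be a branch and let $\lambda$ be small. If $\|w-\gamma(\lambda)\|\le\lambda^5$, then the corrector is well defined and*

$$\|\mathcal C_\lambda(w)-\gamma(\lambda)\|\le K\lambda^{11}.$$

*Proof* Put $\omega=\omega_i(\lambda,\cdot)$, and let $\sigma$ be the radius of $U$. Since $\Psi_\lambda\circ\omega$ is the identity, Lemma 5 gives

$$\|\omega(b)-\omega(b')\|\ge\frac\lambda{52}\|b-b'\|.$$

Thus $\omega$ is a diffeomorphism on the interior of $U$, and its image contains the open ball of radius $\sigma\lambda/52$ centered at $\gamma(\lambda)$. This ball lies in $W_\lambda$, and $\Psi_\lambda=\omega^{-1}$ on it. The formula

$$D^2\Psi_\lambda=-D\Psi_\lambda\,D^2\omega\,[D\Psi_\lambda,D\Psi_\lambda],$$

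together with Lemmas 5 and 6, shows that on this ball

$$\|(D\Psi_\lambda)^{-1}\|\le K,\qquad\|D^2\Psi_\lambda\|\le K\lambda^{-3}.$$

Let $e=\|w-\gamma(\lambda)\|\le\lambda^5$. For small $\lambda$, all points used in one update lie in the ball. By Lemma 5, the difference matrix satisfies

$$\|A-D\Psi_\lambda(w)\|\le K\lambda^{-3}\lambda^7+K\lambda^{11}\lambda^{-7}\le K\lambda^4.$$

Hence $A$ is invertible and $\|A^{-1}\|\le K$. Since $\Psi_\lambda(\gamma(\lambda))=a$, Taylor's formula bounds the error after the update by

$$K\big(\lambda^4e+\lambda^{-3}e^2+\lambda^{11}\big).$$

After the first update the error is at most $K\lambda^7\le\lambda^5$. After the second it is at most $K\lambda^{11}$. □

Put $r_0=r/20$. By Theorem 1, choose $\delta\le r_0$ so that the nearest-point method stays in $B_{r_0}(x_*)$ whenever $x_0\in C\cap B_\delta(x_*)$. Set $\mathcal A=\mathcal A_0\cap B_\delta(x_*)$.

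**Lemma 8** *Let $x_0\in C\cap B_\delta(x_*)$ and $a\in\mathcal A$. If all listed parameters are small enough, the start-up is finite. Moreover, there is one branch $\gamma$ such that the point returned at each listed value $\lambda$ is within $K\lambda^{11}$ of $\gamma(\lambda)$.*

*Proof* Step (S1) is finite by Theorem 1. We treat the rest in three parts.

*Descent in (S2).* Put

$$s_j=\|v_{j+1}-v_j\|,\qquad\rho_j=\rho(v_j),\qquad V_j=h_\lambda(v_j)+\frac{\rho_j}{2M}.$$

Since $v_0\in C$ and $\|v_0-a\|\le2r_0$, for small $\lambda$ we have $V_0\le2r_0^2\lambda+\lambda^2\le\frac92r_0^2\lambda$. Suppose that $V_j\le V_0$. Then

$$\|v_j-a\|\le3r_0,\qquad d(v_j,C)\le3r_0\sqrt\lambda,\qquad\rho_j\le K\lambda,\qquad\|G_j\|\le\sqrt\lambda.$$

Thus $v_{j+1}$ exists, lies in $B_{5r_0}(x_*)$, and satisfies

$$\|v_{j+1}-v_j+G_j/4\|\le\|G_j\|/4+\rho_j.$$

Squaring gives, for small $\lambda$,

$$\langle G_j,v_{j+1}-v_j\rangle\le-2s_j^2+(\|G_j\|+2\rho_j)\rho_j\le-2s_j^2+\frac{\rho_j}{2M}.$$

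The gradient $\nabla h_\lambda$ is $2$-Lipschitz, and $\|G_j-\nabla h_\lambda(v_j)\|\le\lambda^{12}$ by (4). Also $\rho_{j+1}\le Ms_j^2$ by Lemma 2(c). Therefore

$$V_{j+1}\le V_j-\tfrac12s_j^2+\lambda^{12}s_j.$$

As long as $s_j>\lambda^7$, the value $V_j$ decreases by at least $\lambda^{14}/4$. The induction continues, and the loop stops after finitely many steps.

*Reaching a branch.* At the stopping index, put $p=v_{j+1}$ and define $\nu$ by $p+2\nu=v_j-G_j/4$. Then

$$p\in P_{S_{v_j}}(p+2\nu),\qquad\nu=-G_j/8+O(\lambda^7).$$

Take $p'\in P_S(p+\nu)$, which exists and lies in $B_{r/2}(x_*)$ by Lemma 2(c). Lemma 3, with $(A,A')=(S_{v_j},S)$ and $t=\sqrt\lambda$, gives $\|p'-p\|\le\lambda^7$.

Let $w'$ be the midpoint of $p'$ and $p+\nu$. Then

$$w'-p'=-G_j/16+O(\lambda^7).$$

It follows that $w'\in W_\lambda$ and $\pi(w')=p'$. Moreover, $\nabla h_\lambda(p')=G_j+O(\lambda^7)$, so (7) shows that $b:=\Psi_\lambda(w')=a+O(\lambda^6)$. For small $\lambda$ we have $b\in U$, and Lemma 6 gives $w'=\omega_i(\lambda,b)$ for some $i$. For the corresponding branch $\gamma$,

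$$\|v_j-G_j/16-\gamma(\lambda)\|\le K\lambda^7+K\|b-a\|\le K\lambda^6\le\lambda^5.$$

By Lemma 7, the point produced in (S2) is within $K\lambda^{11}$ of $\gamma(\lambda)$.

*Transport in (S3).* By (O1), $\lambda\|\gamma'(\lambda)\|\le1$ for small $\lambda$. Suppose that $\|w-\gamma(\lambda)\|\le K\lambda^{11}$ and $\lambda-\lambda^7\le\lambda'<\lambda$. Then

$$\|w-\gamma(\lambda')\|\le K\lambda^{11}+2\lambda^6\le(\lambda')^5.$$

Lemma 7 applies at $\lambda'$, with the same branch. The smallest listed value is reached after finitely many such steps. □

*Proof of Theorem 2* Let $\gamma$ be the branch from Lemma 8, let $\bar x$ be its limit, and put $g(t)=\gamma(\Lambda(t))$. We show by induction that

$$\|w(t)-g(t)\|\le K\Lambda(t)^{11}\qquad\text{for }t\in T_k,\tag{19}$$

with the constant of Lemma 7. Lemma 8 gives this for $k=0$. By Lemma 7, the induction step only requires

$$\|R_k(t)-g(t)\|\le\Lambda(t)^5\qquad\text{for }t\in T_{k+1}\setminus T_k.\tag{20}$$

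(i) There is one new node $t$, and

$$R_k(t)=\sum_{j=1}^q(-1)^{j+1}\binom qj\,w(t-j).$$

The function $g$ is bounded and definable. By (O1), its $q$-th backward difference at $t$ is $o(t^{-q})$ as $t\to+\infty$. Using (19) and $t^{-q}=\Lambda(t)^5$, we get

$$\|R_k(t)-g(t)\|\le o(t^{-q})+2^qK\Lambda(t-q)^{11}=o(\Lambda(t)^5).$$

Thus (20) holds for all $k$ when $k_0$ is large.

Let $\lambda=(k_0+k+q)^{-2p}$ and $y=\pi(\gamma(\lambda))$. From (4), (8), (19) and the nonexpansiveness of $P_C$, we obtain $\|z_k-y\|\le K\sqrt\lambda$. Hence $z_k\to\bar x$. Since $y\in S$, Lemma 2(b) gives $\rho(z_k)\le K\sqrt\lambda=O(k^{-p})$.

(ii) By (O2), there is $N_0$ such that $t\mapsto\gamma(t^{N_0})$ is analytic at $0$ for every branch. Hence $g$ is analytic at $0$ whenever $N$ is a multiple of $N_0$.

Write $\tau_k=\tau^{2^k}$. On $[0,q\tau_k]$, interpolation of $g$ at the nodes $T_k$ has error at most $K\tau_k^q$. By scaling, the Lebesgue constant of these nodes on this interval depends only on $q$. Since $q=11N$, (19) gives, for $t\in T_{k+1}$ and small $\tau$,

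$$\|R_k(t)-g(t)\|\le K\tau_k^{11N}\le\tau_k^{10N}=\Lambda(\tau_{k+1})^5\le\Lambda(t)^5.$$

This is (20). Finally, $\bar x=g(0)$ belongs to $C$, so

$$\|z_k-\bar x\|\le\|w(\tau_k)-g(0)\|+\tau_k^{12N}\le K\tau_k.$$

The counts of subproblems follow from the definitions of the schedules. □

*Proof of Corollary 1* Enumerate all pairs consisting of a rational anchor and a schedule with rational parameters. Run all the corresponding methods in turn, giving the $j$-th run one call out of every $2^j$. Discard a run if it meets an undefined operation. Compute $\rho$ at each output by one more Newton step, and report the output with the smallest residual so far.

The set $\mathcal A$ is open and nonempty, so it contains a rational point. Hence, for each $p$, some run satisfies Theorem 2(i). For subanalytic data, some run satisfies Theorem 2(ii), and then $\rho(z_k)\le K\tau^{2^k}$ by Lemma 2(b). Such a run receives a fixed fraction of the calls and needs a bounded number of calls per iteration after its start-up. Both estimates follow. □

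### 3.3 Definability cannot be omitted

Let $n\ge2$, $m=1$, $F\equiv\{0\}$ and $C=\{x\in\mathbb R^n:x_n=0\}$. A *deterministic method* chooses points one after another and receives $f$ and $f'$ at each of them. After $T$ evaluations it reports a point $z_T\in C$. Its starting point and parameters count as part of the method. In this setting a Newton step needs one evaluation, and projections need none.

**Theorem 3** *For any countable family of deterministic methods, there is $f:\mathbb R^n\to\mathbb R$ such that (A1) and (A2) hold at some $x_*$, and every method of the family satisfies*

$$\limsup_{T\to\infty}T^\beta\rho(z_T)=+\infty\qquad\text{for all }\beta>\frac2{n-1}.$$

The family may contain a given method started at every rational point of $C$, and hence at points arbitrarily close to $x_*$. From the points close to $x_*$, quadratically convergent sequences exist by [8, Theorem 2].

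*Proof* Put $d=n-1$ and write $x=(x',x_n)$. We construct $f(x)=x_n+\phi(x')$ with $\phi\ge0$. List the methods so that each occurs infinitely often. Fix a smooth function $b:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/3,2/3]^d$.

Starting from $l_1=1$, choose integers $N_j\ge\max\{3,l_j^{-j}\}$, and put

$$h_j=l_j/N_j,\qquad\epsilon_j=h_j^2,\qquad l_{j+1}=h_j/3.$$

Let $Q_1=[0,1]^d$ and $\phi_1\equiv\epsilon_1$. Suppose that $\phi_j\ge\epsilon_j$ everywhere, with equality on a cube $Q_j$ of side $l_j$.

Run the $j$-th listed method on $x_n+\phi_j(x')$ for $T_j=N_j^d-2$ evaluations. Mark the first $d$ coordinates of the query points and of the reported point. Divide $Q_j$ into $N_j^d$ equal cubes. One of them, say $c_j+[0,h_j]^d$, has no marked point in its interior. Define

$$\phi_{j+1}=\phi_j-(\epsilon_j-\epsilon_{j+1})\,b\big((\cdot-c_j)/h_j\big),$$

and let $Q_{j+1}$ be the concentric cube of side $h_j/3$. Then $\phi_{j+1}\ge\epsilon_{j+1}$, with equality on $Q_{j+1}$.

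Each bump is constant on the supports of all later bumps. Hence $\|D^2\phi_j\|\le\sup\|D^2b\|$ for all $j$. The functions $\phi_j$ converge in $C^1$ to a function $\phi\ge0$ with bounded, Lipschitz continuous gradient. It vanishes at the common point $x_*'$ of the cubes $Q_j$. Thus (A1) holds at $x_*=(x_*',0)$, and (A2) holds because $\partial f/\partial x_n=1$.

The functions $\phi$ and $\phi_j$ have the same values and gradients at the points marked at stage $j$. The $j$-th method therefore makes the same first $T_j$ queries on $f$, and its report satisfies

$$\rho(z_{T_j})=\frac{|f(z_{T_j})|}{\|f'(z_{T_j})\|}\ge c\,\epsilon_j\ge c\,N_j^{-2-2/j},$$

where $c>0$ does not depend on $j$. Since $T_j\ge N_j^d/3$ and $N_j\to\infty$, the theorem follows. □

## 4 Application

The results above require nothing of the position of $C$ relative to $S$. For this reason, any degeneracy of the equation can be moved into the constraint. Introduce $u\in\mathbb R^m$ and consider

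$$(x,u)\in C\times\{0\},\qquad f(x)-u+F(x)\ni0.\tag{21}$$

Its solutions are the pairs $(x,0)$ with $x$ a solution of (1). Its Newton step, linearized at $x$ and centered at $(z,v)$, is the Levenberg–Marquardt type subproblem

$$\min_{y,u}\ \|y-z\|^2+\|u-v\|^2\quad\text{subject to}\quad u\in f(x)+f'(x)(y-x)+F(y).\tag{22}$$

**Theorem 4** *Assume only (A1) and (A3). Then Theorems 1 and 2 and Corollary 1 hold for problem (21) at $(x_*,0)$, with Newton steps given by (22). In particular, for subanalytic data and with the starting point, anchor and parameters chosen as in Theorem 2(ii), the extrapolated method produces points of $C$ that converge R-quadratically to a solution of (1).*

*Proof* Assumptions (A1) and (A3) pass to (21). The partial linearization of (21) at $(x_*,0)$ is $G(y,u)=L_{f+F}(x_*,y)-u$. If $v\in G(y,u)$, then $v'\in G(y,u+v-v')$ for every $v'$. Hence

$$d\big((y,u),G^{-1}(v')\big)\le d\big(v',G(y,u)\big),$$

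which is (A2). □

**Example 1** Let $f$ be real analytic, let $F\equiv\{0\}$, and let $C$ be a closed convex subanalytic set. Then (22) is a linear least squares problem. Near any zero of $f$ in $C$, Theorem 4 gives an R-quadratically convergent method that uses only $f$, $f'$, linear algebra and feasible inexact projections. The zero need not be isolated, and $f'$ may have any rank there. If $F$ is a constant convex polyhedral cone, the same holds for systems of equations and inequalities, and (22) is a convex quadratic program.

**Example 2** The constrained variational inequality [5] asks for $x\in C$ with $f(x)+N_D(x)\ni0$, where $N_D$ is the normal cone mapping of a closed convex set $D$. Split variational inequalities reduce to this form. If $f$ is monotone, metric regularity forces the solution of the variational inequality to be locally unique [9, Sect. 3G], so it excludes the case in which $C$ selects among nearby solutions.

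Theorem 4 covers that case, and it does not need monotonicity. The R-quadratic rate applies when $f$ is analytic and $C$ and $D$ are subanalytic, for instance semidefinite or second-order cone representable. The rates $O(k^{-p})$ also apply to data built from exponentials and logarithms, provided $f'$ is Lipschitz continuous near the solution. In this example, (22) is in general nonconvex.

## 5 Conclusions

For tame constrained generalized equations, nearest-point Newton steps and feasible inexact projections suffice for fast local convergence, with no condition linking the equation and the constraint. With a generic anchor and suitable parameters, the residual can be made to decay at any polynomial rate, and for subanalytic data the convergence can be made R-quadratic. Without definability, no deterministic method has these rates on all problems.

The analysis has three limitations. It counts subproblems in exact arithmetic, and a nearest-point Newton step can be expensive when the graph of $F$ is not convex. The neighborhood of convergence, the integer $N_0$ and the thresholds on $k_0$ and $\tau$ come from o-minimal finiteness, so we have no bound on the cost of the start-up in terms of the data. Finally, we do not know whether a linear rate is possible for all definable data.
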